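# A One-Round Proof of Convergence for Methods with Local Steps and Random Reshuffling under Generalized Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Demidovich et al. (2025) proved that local gradient descent with a clipped server step converges on non-convex $(L_0,L_1)$-smooth problems, with no assumption on data heterogeneity. Their proof bounds the accumulated client drift, estimates the norm of the pseudogradient, and solves an expansive recursion with an external lemma. We give a short self-contained proof that looks at a single round: the first one in which the objective makes little progress. In that round, one scalar inequality per client controls the error of the local steps. The resulting bound is stronger than the original and needs fewer stepsize conditions. We also recover their Polyak–Łojasiewicz theorem for this method and their non-convex theorem for partial participation. Their bound for Random Reshuffling lacks a heterogeneity term, so we give a counterexample and prove a corrected version.

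## 1 Introduction

In Federated Learning, clients save communication by taking several gradient steps between synchronizations. These steps pull each client toward its own objective, so the direction received by the server is biased. Under the $(L_0,L_1)$-smoothness of Zhang et al. (2020), there may be no global Lipschitz constant with which to control the bias.

Demidovich et al. (2025) showed that small client stepsizes and a clipped server step suffice for convergence. Their main result, Theorem 1, concerns the method Clip-LocalGDJ. Their other theorems adapt it to the Polyak–Łojasiewicz (PŁ) condition, Random Reshuffling, and partial participation.

Beyond standard smoothness inequalities, the proof of their Theorem 1 has three components:

1. A lemma bounds the squared drift through nested sums over clients and two time indices.
2. A separate estimate bounds the norm of the pseudogradient by this drift.
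3. The resulting recursion lets the objective gap grow geometrically. It is solved with the exponential weights of Mishchenko et al. (2020, Lemma 6).

We know of no other proof. *How much of this machinery does the theorem need?* We show that the first component reduces to a scalar inequality and that the other two can be dropped.

### 1.1 Our contributions

- **A short proof of the main theorem.** Until the first slow round, the objective only decreases, so there is no growth to control. The complete proof is Appendix A together with Appendix B.1, and it uses no cited result.
- **A stronger statement.** The exponential factor in the original bound becomes a linear term. The horizon-dependent stepsize condition is not needed, and we identify a round at which the bound holds.
- **The companion theorems.** We recover Theorems 2 and 4 of Demidovich et al. with their constants or better. One lemma handles both reshuffling methods.
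- **A correction.** Their Theorem 3 fails for two quadratic clients. We prove it with the missing term restored.

### 1.2 Preliminaries

The problem is
$$\min_{x\in\mathbb R^d} f(x),\qquad f=\frac1M\sum_{m=1}^M f_m,$$
where client $m$ holds $f_m$. For the reshuffling methods, $f_m=\frac1N\sum_{j=1}^N f_{mj}$. All functions are differentiable, and $\|\cdot\|$ is the Euclidean norm.

### 1.3 Related work

**Local training.** It is standard to treat a round as an inexact gradient step and complete the square; see Wang et al. (2022, Appendix B). Bounds on the drift in terms of a gradient at the synchronization point are also familiar; see Mitra et al. (2021, Lemma 11). Our scalar inequality is a bound of this kind.

Khaled and Richtárik (2020) controlled gradient norms by objective gaps and solved the resulting recursion by weighted averaging. We keep the first idea and avoid the second. Accumulated drift and an expansive recursion remain the route in recent work, such as the analysis of stochastic FedAvg by Wang et al. (2026).

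**Random reshuffling.** The analyses of Demidovich et al. build on Mishchenko et al. (2020). Our inequality (12) is a weak form of the classical variance formula for sampling without replacement, stated as Lemma 1 in the latter paper. We combine it with the Schur test and prove both facts where they are used.

**Generalized smoothness.** The inequalities in Appendix A are known; see Zhang et al. (2020) and Gorbunov et al. (2024). Li et al. (2023) and He et al. (2025) use induction or stopping times to keep iterates in a sublevel set, and then sum descent inequalities along the trajectory. Our choice of round is related to this idea, and to the folklore alternative that either the objective decreases or the gradient is small. Our contribution is the observation that these elementary tools, applied to one round, give the full theorem.

## 2 Methods

All three methods are due to Demidovich et al. Each updates
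$$x_{p+1}=x_p-\gamma_pg_p,$$
and they differ in how the pseudogradient $g_p$ is formed.

**Clip-LocalGDJ.** In round $p$, each client starts at $y_0^m=x_p$ and takes $K_p\le H-1$ steps:
$$y_{k+1}^m=y_k^m-\alpha_p\nabla f_m(y_k^m),\qquad g_p=\frac1{MK_p}\sum_{m=1}^M\sum_{k=0}^{K_p-1}\nabla f_m(y_k^m).$$
If $K_p=0$, then $g_p=\nabla f(x_p)$. In the original notation, $x_p=\hat x_{t_p}$ and $K_p=t_{p+1}-1-t_p$.

**CLERR.** In epoch $t$, each client starts at $x_t$ and makes one pass over its $N$ components, in a uniformly random order and with stepsize $\alpha_t$. The vector $g_t$ is the average of the $MN$ gradients computed.

**Clipped RR-CLI.** The clients are split into $R$ cohorts of size $C=M/R$, which act in a uniformly random order. A running model starts at $x_t$. Each client in the active cohort makes one pass as above, starting from the running model. The running model then moves by $-\eta_t$ times the average of that cohort's $CN$ gradients. Again $g_t$ is the average of all $MN$ gradients. For this method, our $\alpha_t$ and $\gamma_t$ are called $\gamma_t$ and $\theta_t$ in the original.

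In both reshuffling methods, the stepsizes and cohorts are fixed before the epoch's permutations are drawn. We do not require different clients' permutations to be independent, so CLERR is the case $R=1$.

## 3 Assumptions

Assumptions 1 and 2 apply to $h=f$ and to every $h=f_m$. For the reshuffling methods they also apply to every $h=f_{mj}$.

**Assumption 1** (Lower bounds). There is $h^\star\in\mathbb R$ with $h\ge h^\star$.

**Assumption 2** (Asymmetric $(L_0,L_1)$-smoothness). With $L_0>0$ and $L_1\ge0$,
$$\|\nabla h(y)-\nabla h(x)\|\le(L_0+L_1\|\nabla h(x)\|)\|y-x\|\qquad\text{for all }x,y.$$

Only Theorem 2 uses the next assumption.

**Assumption 3** (PŁ condition). For some $\mu>0$ and all $x$, $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^\star)$.

## 4 Theoretical convergence rates

Our theorems carry the same numbers as their counterparts in Demidovich et al. Write
$$\delta_p=f(x_p)-f^\star,\qquad \Delta^\star=f^\star-\frac1M\sum_m f_m^\star,\qquad \overline\Delta^\star=f^\star-\frac1{MN}\sum_{m,j}f_{mj}^\star,$$
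$$\hat a_p=L_0+L_1\|\nabla f(x_p)\|,\quad a_p=L_0+L_1\max_m\|\nabla f_m(x_p)\|,\quad \tilde a_p=L_0+L_1\max_{m,j}\|\nabla f_{mj}(x_p)\|.$$
Then $\hat a_p\le a_p\le\tilde a_p$, and $\delta_p$, $\delta_p+\Delta^\star$ and $\delta_p+\overline\Delta^\star$ are nonnegative.

Fix $0<\zeta\le1/4$. **Throughout, the outer stepsizes satisfy the original condition**
$$\frac{\zeta}{\hat a_p}\le\gamma_p\le\frac1{4\hat a_p}.\tag{1}$$
Stationarity is measured by
$$\Phi(x)=\frac\zeta8\min\left\{\frac{\|\nabla f(x)\|^2}{L_0},\frac{\|\nabla f(x)\|}{L_1}\right\},$$
where the second entry is $+\infty$ if $L_1=0$.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Run Clip-LocalGDJ for $P\ge1$ rounds with $\alpha_p\le1/(2Ha_p)$, and put*
$$B_p=\frac{3(H-1)^2\alpha_p^2a_p^3}{2\hat a_p}.$$
*There is a first round $q<P$ with $\delta_q-\delta_{q+1}\le\delta_0/P$, and it satisfies*
$$\Phi(x_q)\le\frac{\delta_0}{2P}+\frac{B_q}{3}(\delta_0+\Delta^\star).\tag{2}$$
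*Consequently, for every $B\ge B_q$,*
$$\min_{0\le p<P}\Phi(x_p)\le\frac{(1+B)^P}{P}\delta_0+B\Delta^\star.\tag{3}$$

Inequality (3) is the original bound. It was printed with $B_p$ in place of $B$ and with $p$ left free. The recursion lemma used to prove it has constant coefficients, so we read $B$ as a uniform bound on the $B_p$. Theorem 1 covers this reading, and also the sharper choice $B=B_q$. The additional original condition $\alpha_p^2\le\hat a_p/(Pa_p^3)$ is not needed. The proof is in Appendix B.1.

**Corollary 1.** *Suppose also that $B_p\le1/(2P)$ and $B_p\Delta^\star\le2\delta_0/P$ for all $p$. If $P\ge32\delta_0/(3\zeta\varepsilon)$, then*
$$\min_{p<P}\min\left\{\frac{\|\nabla f(x_p)\|^2}{L_0},\frac{\|\nabla f(x_p)\|}{L_1}\right\}\le\varepsilon.$$

Indeed, the right side of (2) is then at most $4\delta_0/(3P)$. These are the stepsize conditions of the original corollary, which requires three times as many rounds.

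The PŁ case is treated in Appendix B.2.

**Theorem 2.** *In the setting of Theorem 1, let Assumption 3 hold and let $P>8\delta_0L_1^2/(\mu\zeta)$. Suppose $B_p(\delta_p+\Delta^\star)\le\omega\le\delta_0/P$ for all $p<P$. Then, for some integer $0\le\tilde P\le8\delta_0L_1^2/(\mu\zeta)$,*
$$\delta_P\le\left(1-\frac{\mu\zeta}{4L_0}\right)^{P-\tilde P}\delta_0+\frac{4L_0\omega}{\mu\zeta}.$$

The original has $64$ in place of $8$ and writes $\omega=A\alpha^2$. The link between $\omega$ and the stepsizes is imposed there inside the proof.

We turn to the reshuffling methods, with proofs in Appendix C.1. We bound $\min_t\mathbb E\,\Phi(x_t)$, which is at least the original quantity $\mathbb E\min_t\Phi(x_t)$.

**Theorem 3.** *Let Assumptions 1 and 2 hold. Run CLERR for $T\ge1$ epochs with $\alpha_t^2\tilde a_t^3/\hat a_t\le\beta$, where $\beta\le1/(N^2T)$ is a constant. Then*
$$\min_{t<T}\mathbb E\,\Phi(x_t)\le\frac{\delta_0}{T}+\frac\beta2\left(N(N+1)\delta_0+N\overline\Delta^\star+N^2\Delta^\star\right).$$

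The original stepsize conditions imply ours. The original bound has no term of order $\beta N^2\Delta^\star$, and Appendix C.2 shows that it is false without one.

**Theorem 4.** *Let Assumptions 1 and 2 hold. Run Clipped RR-CLI for $T\ge1$ epochs with $\alpha_tN\le\eta_t$ and $\eta_tR\,\tilde a_t\le\sqrt{2/T}$. Put $\kappa_t=(2\hat a_t\tilde a_t^2+\hat a_t^3)/(4\hat a_t^2)$. Let $U,V$ be constants such that, almost surely and for all $t<T$,*
$$\kappa_t\left(\eta_t^2a_t+\eta_t^2R^2\hat a_t+\alpha_t^2N\tilde a_t+\eta_t^2Ra_t\right)\le U,$$
$$\kappa_t\left(\eta_t^2a_t\Delta^\star+\alpha_t^2N\tilde a_t\overline\Delta^\star+\eta_t^2Ra_t\Delta^\star\right)\le V.$$
*Then*
$$\min_{t<T}\mathbb E\,\Phi(x_t)\le\frac{\delta_0}{T}+U\delta_0+V\le\frac{(1+U)^T}{T}\delta_0+V.$$

The last expression is the original bound, with its coefficients again read as uniform bounds. The original hypotheses include $\alpha_tN\le\eta_t$ and $\eta_tR\le(Ta_t\kappa_t)^{-1/2}$. They imply ours because $a_t\kappa_t\ge\tilde a_t^2/2$.

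## 5 Discussion

The exponential factor in the original analysis accounts for rounds in which the objective rises. A best-iterate guarantee does not need to follow those rounds, because a suitable iterate has appeared by the time of the first rise. The same observation applies to any recursion $r_t\le d_t-d_{t+1}+Ud_t+V$ with $d_t,U\ge0$, and gives $\min_{t<T}r_t\le d_0/T+Ud_0+V$.

We have treated the four theorems in the main text of Demidovich et al. We do not address their appendix variants for symmetric smoothness, or for reshuffling under the PŁ condition.

## A Implications of generalized smoothness

**Lemma 1.** *Let $h$ satisfy Assumptions 1 and 2, and put $\ell=L_0+L_1\|\nabla h(x)\|$. For every vector $g$ and every $0<\gamma\le1/\ell$,*
$$h(x-\gamma g)\le h(x)-\frac\gamma2\|\nabla h(x)\|^2+\frac\gamma2\|g-\nabla h(x)\|^2.\tag{4}$$
*Moreover,*
$$\|\nabla h(x)\|^2\le2\ell\,(h(x)-h^\star).\tag{5}$$

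*Proof.* Integrating Assumption 2 along the segment gives
$$h(x-\gamma g)\le h(x)-\gamma\langle\nabla h(x),g\rangle+\frac{\ell\gamma^2}2\|g\|^2.$$
Use $\ell\gamma\le1$ and complete the square to obtain (4). For (5), take $g=\nabla h(x)$ and $\gamma=1/\ell$, and use $h\ge h^\star$. ∎

Since $\hat a_p\le2\max\{L_0,L_1\|\nabla f(x_p)\|\}$, condition (1) gives $2\Phi(x_p)\le\frac{\gamma_p}2\|\nabla f(x_p)\|^2$. Hence (4) and (1) yield, for all three methods,
$$2\Phi(x_p)\le\delta_p-\delta_{p+1}+\frac{\|g_p-\nabla f(x_p)\|^2}{8\hat a_p}.\tag{6}$$

## B Local gradient descent

### B.1 Non-convex functions

*Proof of Theorem 1.*

**The error of a round.** Fix $p$ with $K_p\ge1$, and let
$$E_m=\max_{0\le k<K_p}\|\nabla f_m(y_k^m)-\nabla f_m(x_p)\|.$$
Every step of client $m$ has length at most $\alpha_p(\|\nabla f_m(x_p)\|+E_m)$. Assumption 2 at the base point $x_p$ therefore gives
$$E_m\le a_pK_p\alpha_p\big(\|\nabla f_m(x_p)\|+E_m\big).$$
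As $a_pK_p\alpha_p\le1/2$, it follows that $E_m\le2a_pK_p\alpha_p\|\nabla f_m(x_p)\|$. By Jensen's inequality and (5),
$$\|g_p-\nabla f(x_p)\|^2\le\frac1M\sum_mE_m^2\le8K_p^2\alpha_p^2a_p^3(\delta_p+\Delta^\star).$$
If $K_p=0$, the left side is zero. In either case, (6) gives
$$2\Phi(x_p)\le\delta_p-\delta_{p+1}+\tfrac23B_p(\delta_p+\Delta^\star).\tag{7}$$

**The first slow round.** If all $P$ rounds decreased $f$ by more than $\delta_0/P$, we would have $\delta_P<0$. So there is a first $q<P$ with $\delta_q-\delta_{q+1}\le\delta_0/P$. All earlier rounds decreased $f$, so $\delta_q\le\delta_0$. Substituting these two inequalities into (7) proves (2).

Finally, (3) follows from (2), because $\delta_0+\Delta^\star\ge0$ and $1+PB\le(1+B)^P$. ∎

### B.2 Functions under the PŁ condition

We use the same division into large and small gradients as Demidovich et al.

*Proof of Theorem 2.* If $f$ is constant, Assumption 3 gives $\delta_p=0$ and there is nothing to prove.

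Otherwise, $\mu\le L_0$. To see this, note that Assumption 3 and (5) give $\mu\le L_0+L_1\|\nabla f(x)\|$ wherever $\nabla f(x)\ne0$. Also $\inf\|\nabla f\|=0$, since otherwise repeated exact steps in (4) would drive $f$ to $-\infty$. By continuity, $\|\nabla f\|$ takes arbitrarily small positive values.

Put $\rho=1-\mu\zeta/(4L_0)\in(0,1)$. By (7),
$$\delta_{p+1}\le\delta_p-2\Phi(x_p)+\omega.\tag{8}$$
Call round $p$ *steep* if $L_1\|\nabla f(x_p)\|>L_0$, and let $\tilde P$ count the steep rounds.

- In a steep round, $2\Phi(x_p)\ge\mu\zeta/(4L_1^2)\ge\delta_0/P\ge\omega$. Thus $\delta_{p+1}\le\delta_p$.
- In any other round, Assumption 3 gives $2\Phi(x_p)\ge\mu\zeta\delta_p/(2L_0)$. Thus $\delta_{p+1}\le\rho\delta_p+\omega$.

So $D_p=\delta_p-\omega/(1-\rho)$ satisfies $D_{p+1}\le D_p$ in steep rounds and $D_{p+1}\le\rho D_p$ in the others. Hence $D_P\le\rho^{P-\tilde P}\delta_0$, which is the claimed bound.

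If $L_1=0$, then $\tilde P=0$. Otherwise, summing (8) gives $\tilde P\mu\zeta/(4L_1^2)\le\delta_0+P\omega\le2\delta_0$. ∎

## C Random reshuffling and partial participation

### C.1 Non-convex functions

Let $\mathbb E_t$ denote expectation over the permutations of epoch $t$, given everything chosen before them. Put $\tau_t=\eta_t(R-1)+\alpha_tN$ and
$$Q_t=\frac{\tilde a_t^2}{2\hat a_t}\Big[\eta_t^2(R-1)^2\hat a_t\delta_t+\big(\eta_t^2(R-1)+\alpha_t^2N^2\big)a_t(\delta_t+\Delta^\star)+\alpha_t^2N\tilde a_t(\delta_t+\overline\Delta^\star)\Big].\tag{9}$$
The next lemma repeats the first step of Appendix B.1, with a root mean square in place of the maximum.

**Lemma 2.** *If $\tau_t\tilde a_t\le1/2$, then $\mathbb E_t\|g_t-\nabla f(x_t)\|^2\le16\hat a_tQ_t$.*

*Proof.* Drop the index $t$. Label the $MN$ gradient evaluations by $i$, so that evaluation $i$ computes $\nabla h_i(y_i)$ for a component $h_i$. Each component occurs once. Define
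$$u_i=\nabla h_i(x),\qquad e_i=\nabla h_i(y_i)-u_i,$$
and write $|v|^2=\frac1{MN}\sum_i\|v_i\|^2$ for an array of vectors $v$. The average of the $u_i$ is $\nabla f(x)$, so $\|g-\nabla f(x)\|\le|e|$.

By the description of the method, $x-y_i=\sum_kW_{ik}(u_k+e_k)$, where

- $W_{ik}=\eta/(CN)$ if $k$ belongs to an earlier cohort than $i$;
- $W_{ik}=\alpha$ if $k$ is an earlier step of the same client;
- $W_{ik}=0$ otherwise.

Every row sum and every column sum of $W$ is at most $\tau$. Cauchy–Schwarz gives $\|(Wv)_i\|^2\le\tau\sum_kW_{ik}\|v_k\|^2$, and summing over $i$ gives $|Wv|\le\tau|v|$. By Assumption 2,
$$|e|\le\tilde a\,|W(u+e)|\le\tilde a\,|Wu|+\tfrac12|e|,\qquad\text{so}\qquad\|g-\nabla f(x)\|^2\le4\tilde a^2|Wu|^2.\tag{10}$$

It remains to bound $Wu$, which involves only gradients at $x$. Let $z_1,\dots,z_n$ be vectors with mean $\bar z$ and mean squared norm $s\ge\|\bar z\|^2$. Let $\sigma$ be a uniform permutation. For $k\ne l$,
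$$\mathbb E\langle z_{\sigma(k)},z_{\sigma(l)}\rangle=\frac{n\|\bar z\|^2-s}{n-1}\le\|\bar z\|^2.\tag{11}$$
Thus a prefix sum of length $j$ has expected squared norm at most $js+j(j-1)\|\bar z\|^2$. Averaging over $j$ gives
$$\frac1n\sum_{j=0}^{n-1}\mathbb E\Big\|\sum_{k=1}^jz_{\sigma(k)}\Big\|^2\le\frac{n-1}2\Big(s+(n-1)\|\bar z\|^2\Big).\tag{12}$$

Each $(Wu)_i$ is $\eta$ times a prefix sum of cohort-averaged gradients, plus $\alpha$ times a prefix sum of one client's component gradients. In each part, all prefix lengths occur equally often. Put
$$G_1=\frac1M\sum_m\|\nabla f_m(x)\|^2,\qquad G_2=\frac1{MN}\sum_{m,j}\|\nabla f_{mj}(x)\|^2.$$
The cohort averages have mean $\nabla f(x)$ and mean squared norm at most $G_1$. Apply $\|v+w\|^2\le2\|v\|^2+2\|w\|^2$, and then (12) with $n=R$ and $n=N$:
$$\mathbb E_t|Wu|^2\le\eta^2(R-1)^2\|\nabla f(x)\|^2+\big(\eta^2(R-1)+\alpha^2N^2\big)G_1+\alpha^2NG_2.$$
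By (5), the right side is at most twice the bracket in (9). Substitute this into (10). ∎

**Lemma 3.** *Suppose $\tau_t\tilde a_t\le\sqrt{2/T}$ and $Q_t\le U\delta_t+V$ for all $t<T$, with constants $U\ge0$ and $V$. Then*
$$\min_{t<T}\mathbb E\,\Phi(x_t)\le\frac{\delta_0}T+U\delta_0+V.$$

*Proof.* If $T\le8$, then (5) gives
$$\Phi(x_0)\le\frac{\zeta\|\nabla f(x_0)\|^2}{4\hat a_0}\le\frac{\delta_0}8\le\frac{\delta_0}T.$$
This suffices because $U\delta_0+V\ge Q_0\ge0$.

If $T>8$, Lemma 2 applies. With $d_t=\mathbb E\delta_t$, inequality (6) gives
$$2\,\mathbb E\,\Phi(x_t)+d_{t+1}\le d_t+2(Ud_t+V).$$
In particular, every $d_t$ is finite. As in Appendix B.1, there is a first $q<T$ with $d_q-d_{q+1}\le\delta_0/T$, and it satisfies $d_q\le\delta_0$. Take $t=q$. ∎

*Proof of Theorem 3.* Here $R=1$. Since $\hat a_t\le a_t\le\tilde a_t$, we have $\tau_t^2\tilde a_t^2\le N^2\beta\le1/T$ and
$$Q_t\le\frac\beta2\left(N^2(\delta_t+\Delta^\star)+N(\delta_t+\overline\Delta^\star)\right).$$
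Apply Lemma 3. ∎

*Proof of Theorem 4.* We have $\tau_t\le\eta_tR$. In (9), use $\alpha_t^2N^2\le\eta_t^2$, $R-1\le R$ and $\tilde a_t^2/(2\hat a_t)\le\kappa_t$ to obtain $Q_t\le U\delta_t+V$. Apply Lemma 3, and then $1+TU\le(1+U)^T$. ∎

### C.2 The heterogeneity term in Theorem 3 is necessary

When $\beta=\alpha_t^2\tilde a_t^3/\hat a_t$ is constant, Theorem 3 of Demidovich et al. asserts
$$\mathbb E\min_{t<T}\Phi(x_t)\le\frac8T\left(1+\frac{3\beta}8(2N^2-N+3)\right)^T\delta_0+6\beta(N+1)\Delta^\star.\tag{13}$$
Its proof centers the component gradients of client $m$ at $\nabla f$, whereas their mean is $\nabla f_m$.

Take $d=1$, $M=2$, $L_0=1$, $L_1=0$, $\zeta=\gamma_t=1/4$ and $\alpha_t=\alpha$. For all $j$, let
$$f_{1j}(x)=\tfrac12(x-1)^2,\qquad f_{2j}(x)=\tfrac14(x+2)^2,$$
and use the minima as lower bounds. Then $f(x)=\frac38x^2+\frac34$, $\Delta^\star=\overline\Delta^\star=\frac34$ and $\beta=\alpha^2$. The original stepsize conditions hold for all small $\alpha$, whatever the starting point.

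The permutations have no effect here. With $\psi(s)=\frac1N\sum_{j=0}^{N-1}(1-s)^j$, the pseudogradient at $x$ is
$$\tfrac12\psi(\alpha)(x-1)+\tfrac14\psi(\alpha/2)(x+2).$$
Start at its zero,
$$x_0=\frac{2\big(\psi(\alpha)-\psi(\alpha/2)\big)}{2\psi(\alpha)+\psi(\alpha/2)}=-\frac{(N-1)\alpha}6+O(\alpha^2),$$
so that $x_t=x_0$ for all $t$. Divide (13) by $\alpha^2$ and let $\alpha\to0$ with $N$ and $T$ fixed. This gives
$$\frac{(N-1)^2}{2048}\le\frac{(N-1)^2}{12T}+\frac92(N+1).$$
For $N=10^5$ and $T=10^3$, the left side exceeds $4.8\cdot10^6$ and the right side is below $1.3\cdot10^6$. Hence (13) fails for all sufficiently small $\alpha$.

In this example $\Phi(x_t)$ stays of order $\beta N^2\Delta^\star$ for every $t$, which matches the additional term in our Theorem 3.
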